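\documentclass[12pt,reqno]{amsart}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title[on nearly conservative neural networks]{on approximating $\nabla f$ with\\ nearly conservative neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Saremi argued that a deep network $\psi:\R^d\to\R^d$ with a symmetric Jacobian represents a single feature. A network that approximates $\nabla f$, however, has a Jacobian that is symmetric only up to an error $\epsilon$. We prove stable forms of the theorem for tanh, logistic and SiLU networks of size $p$ with bounded weights. In a nondegenerate layered network, the input and output weights are parallel up to $K\epsilon$, where $\log\log K=O(p\log p)$. An arbitrary network is within $O(\epsilon^{1/M})$ of a sum of one-feature fields, where $\log M=O(p\log p)$. Both estimates are optimal apart from the factor $\log p$. The main tool is a \L ojasiewicz inequality for trajectories of polynomial vector fields whose exponent is singly exponential in the dimension. With the same precision, we determine how well an explicit network can approximate the gradient of a given tanh network $\phi$.
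\end{abstract}
\maketitle

One step at the start of~\cite{Sar19} carries the rest of that paper. A network $\psi:\R^d\to\R^d$ is meant to approximate $\nabla f$, and it is therefore taken to satisfy $\partial_j\psi_i=\partial_i\psi_j$ everywhere. Saremi's theorem concludes that, with two or more hidden layers, all input and output weights are parallel. This leaves two questions. The proof compares backward paths term by term, which presumes that they are linearly independent, and the field $(\tanh\tanh x_1,\tanh\tanh x_2)$ shows that some hypothesis is needed. More importantly, approximation gives only approximate symmetry. Exact symmetry can be built into special architectures~\cite{CPM25}, but in an ordinary network the asymmetry is at best made small, for instance by a penalty~\cite{CSCL23}. We measure it by
$$\epsilon(\psi)=\max_{i,j}\ \E\,|\partial_j\psi_i-\partial_i\psi_j|,$$
where $\E$ is the average over the cube $Q=[-1,1]^d$, and we ask what remains of the theorem when $\epsilon(\psi)>0$.

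Theorem~\ref{thm:layered} bounds the misalignment of the input and output weights by $K\epsilon(\psi)$ under an explicit nondegeneracy condition. Saremi's conclusion is the case $\epsilon(\psi)=0$. Theorem~\ref{thm:general} drops the condition and allows any feedforward wiring. The constant $K$ is doubly exponential in the size of the network, and we show that it has to be. We know of no earlier quantitative form of the theorem. The closest stability result is that of Grohs and Tr\"odler~\cite{GT26}, which concerns the recovery of tanh networks from samples and obtains its constants by compactness.

We build up to the two theorems from the exact case and from an inequality for polynomial vector fields. We then turn to the implicit parametrization $\nabla\phi$, which leads to the examples showing that Theorem~\ref{thm:general} is sharp, and end with denoising autoencoders.

{\bf Networks.} Let $d\ge2$. A network has neurons $n=1,\dots,N$ and computes
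\begin{gather*}
z_n=\langle a_n,x\rangle+\sum_{m<n}w_{nm}h_m+b_n,\qquad t_n=\tanh(z_n+c_n),\\
h_n\in\{z_n,\ t_n,\ 1+t_n,\ z_n(1+t_n)\},\qquad \psi=\sum_n v_nh_n .
\end{gather*}
The \emph{offsets} $c_n$ are zero unless we speak of a network with offsets. Up to a fixed rescaling of the parameters, the four types of neuron are the identity, tanh, the logistic function, and the SiLU $z/(1+e^{-\beta z})$, which is the example given in~\cite{Sar19}. Offsets produce new functions only for the SiLU, since otherwise they can be absorbed in the biases or ignored. Scalar networks $\phi$ are defined in the same way with $v_n\in\R$.

The architecture fixes the type of each neuron and the \emph{connections}, that is, the scalar weights that may be nonzero. The \emph{size} $p$ is $d+N$ plus the number of connections. For $R\ge2$, a network is \emph{$R$-bounded} if its weights, its biases and the values of the $z_n$ on $Q$ lie in $[-R,R]$. If the weights and biases are at most $B\ge1$ in modulus, induction on $n$ shows that
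\begin{equation}\label{eq:R}
R=B(d+1)(1+2B)^N
\end{equation}
is admissible. With only tanh and logistic neurons one may take $R=pB$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

{\bf Exact symmetry.} In this section networks may have offsets. Put $y_n=z_n+c_n$. Going through the neurons in order, \emph{keep} $n$ if it is not an identity neuron, $y_n$ is not constant, and $y_n\ne\pm y_m$ for every $m$ kept earlier. Each $h_n$ is a linear combination of $1,y_n,t_n,y_nt_n$, and tanh is odd. By induction, every $y_n$ and every output is therefore of the form
\begin{equation}\label{eq:normal}
\text{affine function}+\sum_{m\text{ kept}}(\kappa_m+\lambda_my_m)\,t_m
\end{equation}
with constant $\kappa_m,\lambda_m$, where for $y_n$ only $m<n$ occur.

Let $K_0=\C(x)$, and let $K_\ell$ be the field generated over $K_{\ell-1}$ by the kept $t_n$ with $y_n\in K_{\ell-1}$. These fields are closed under partial derivatives. The \emph{level} $\ell(n)$ of a kept neuron is the least $\ell\ge1$ with $y_n\in K_{\ell-1}$.

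\begin{lemma}\label{lem:indep}
For each $\ell\ge1$, the functions $1$ and $t_n^j$, with $j\ge1$ and $\ell(n)=\ell$, are linearly independent over $K_{\ell-1}$.
\end{lemma}
\begin{proof}[\bf Proof]
Modulo constants, the kept $2y_n$ generate a free abelian group. Choose integer combinations $\eta_1,\dots,\eta_r$ of them that form a basis, and put $Y_i=e^{\eta_i}$. Then
$$t_n=1-\frac{2}{1+\rho_nY^{k_n}},\qquad \rho_n>0,\quad k_n\in\Z^r\setminus\{0\},$$
and by Eq.~\ref{eq:normal} the field $\C(x,Y)$ contains every $y_n$ and every $\eta_i$.

Ax's theorem~\cite[Theorem 3]{Ax71} says that if analytic functions $f_1,\dots,f_s$ are $\mathbb Q$-linearly independent modulo constants, then $\C(f,e^f)$ has transcendence degree at least $s+\operatorname{rank}(\partial_jf_i)$. Apply it to $\eta_1,\dots,\eta_r,\mu x_1,\dots,\mu x_d$, which are independent for all but countably many real $\mu$. The degree is at least $r+2d$. Discarding the $d$ functions $e^{\mu x_i}$, we find that $x$ and $Y$ are algebraically independent. We treat them as independent variables.

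Let $U$ be the rational span of the $k_m$ with $\ell(m)<\ell$. If $\ell(n)=\ell$, then $k_n\notin U$. This is clear for $\ell=1$, and for $\ell>1$ the contrary would put $y_n$ in $K_{\ell-2}$.

Suppose that $\sum_{\ell(n)=\ell}q_n(t_n)\in K_{\ell-1}$, where the $q_n$ are polynomials over $K_{\ell-1}$ without constant term, not all zero. Let $g_n\ge1$ be the greatest common divisor of the entries of $k_n$. Choose $n$ with $q_n\ne0$ and $g_n$ maximal, put $k=k_n/g_n$, and consider the irreducible hypersurface
$$Y^k=\rho_n^{-1/g_n}e^{i\pi/g_n}$$
in $\C^d\times(\C^*)^r$. On it, monomials in $Y$ whose exponents are distinct modulo $\Z k$ stay linearly independent over $\C[x]$. A nonzero element of $K_{\ell-1}$ is a quotient of Laurent polynomials with exponents in $U$, and $k\notin U$. Hence it has neither a zero nor a pole along the hypersurface. Since $t_n$ has a pole there, so does $q_n(t_n)$.

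If $q_m\ne0$ and $t_m$ also has a pole there, then $k_m=\pm g_mk$ and
$$\rho_m\,\rho_n^{\mp g_m/g_n}\,e^{\pm i\pi g_m/g_n}=-1 .$$
As $g_m\le g_n$, this forces $g_m=g_n$ and $\rho_m=\rho_n^{\pm1}$. Then $y_m=\pm y_n$, so $m=n$. The pole cannot cancel, a contradiction.
\end{proof}

\begin{proposition}[Exact symmetry leaves one feature per neuron]\label{prop:ridge}
If a network $\psi$ with offsets has a symmetric Jacobian, then
\begin{equation}\label{eq:ridge}
\psi(x)=Sx+c+\sum_{j=1}^{J}g_j(\langle e_j,x\rangle)\,e_j,\qquad J\le N,
\end{equation}
with a symmetric matrix $S$, unit vectors $e_j$ and analytic $g_j:\R\to\R$. If $\psi=\nabla\phi$ for a scalar network $\phi$ with offsets, then $\phi$ is affine.
\end{proposition}
\begin{proof}[\bf Proof]
Suppose that $\sum_n(\alpha_nt_n+\beta_n(1-t_n^2))\in K_0$, where $n$ runs over kept neurons and $\alpha_n,\beta_n\in K_{\ell(n)-1}$. Then all $\alpha_n,\beta_n$ vanish, as one sees by applying Lemma~\ref{lem:indep} at the highest level with a nonzero pair.

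Write $\psi$ as in Eq.~\ref{eq:normal}, with $\kappa_n,\lambda_n\in\R^d$. The $n$th term contributes
$$(\lambda_n\wedge\nabla y_n)\,t_n+\big((\kappa_n+\lambda_ny_n)\wedge\nabla y_n\big)(1-t_n^2)$$
to the matrix $(\partial_j\psi_i-\partial_i\psi_j)$. Hence $\lambda_n\wedge\nabla y_n=\kappa_n\wedge\nabla y_n=0$, and the affine part has a symmetric matrix. If $(\kappa_n,\lambda_n)\ne0$, then $\nabla y_n$ is everywhere parallel to a fixed unit vector $e$, so $y_n$ is a function of $\langle e,x\rangle$. Since $y_n$ is not constant, both $\kappa_n$ and $\lambda_n$ are parallel to $e$. This gives Eq.~\ref{eq:ridge}.

For the second claim, regard $\psi$ and $\phi$ as outputs of one network, and let $\kappa_n,\lambda_n$ now be the coefficients of $\phi$. In $\nabla\phi-\psi$ the coefficient $\beta_n$ is $(\kappa_n+\lambda_ny_n)\nabla y_n$. It vanishes, so $\kappa_n=\lambda_n=0$.
\end{proof}

A network is \emph{layered} if it has no identity neurons, it has at least two hidden layers, and its connections are all those between consecutive layers, counting the input and the output as layers. This is the setting of~\cite{Sar19}, where $a_m$ and $v_n$ are written $\theta^{(0)}_m$ and $\theta^{(L-1)}_n$. With $m$ in the first hidden layer and $n$ in the last,
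\begin{equation}\label{eq:paths}
\partial_j\psi_i=\sum_{n,m}v_{ni}\,a_{mj}\,G_{nm}.
\end{equation}
Here $G_{nm}$ is the sum, over the paths from $m$ to $n$, of the product of the weights $w$ and of the slopes $dh/dz$ of all neurons on the path. For $0<\gamma\le1$, the network is \emph{$\gamma$-separated} if
\begin{itemize}
\item[(a)] every neuron has an incoming weight of modulus at least $\gamma$;
\item[(b)] for distinct neurons $n,n'$ of a layer, $|\vartheta_n\pm\vartheta_{n'}|_\infty\ge\gamma$ for both signs, where $\vartheta_n$ lists the incoming weights of $n$ and $b_n+c_n$;
\item[(c)] every neuron of the first hidden layer is joined to every neuron of the last by a path whose weights have modulus at least $\gamma$.
\end{itemize}
These conditions allow parallel input weights and say nothing about the output weights.

\begin{proposition}[Backward paths do not cancel]\label{prop:paths}
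In a $\gamma$-separated layered network with offsets, the functions $G_{nm}$ are linearly independent over $\R$.
\end{proposition}
\begin{proof}[\bf Proof]
We add one layer at a time and show that the neurons of layer $\ell$ are kept and have level $\ell$. For $\ell=1$ this is (a) and (b). For $\ell>1$, each $h_m$ of layer $\ell-1$ is a polynomial of degree one in $t_m$ over $K_{\ell-2}$. By Lemma~\ref{lem:indep}, these $h_m$ and $1$ are independent over $K_{\ell-2}$. For $n$ in layer $\ell$, condition (a) then gives $y_n\in K_{\ell-1}\setminus K_{\ell-2}$. So $y_n$ is not constant and differs from $\pm y_m$ for $m$ in earlier layers, and (b) gives the same within the layer. The new neurons leave $K_0,\dots,K_{\ell-1}$ unchanged and have level $\ell$.

The slope of a neuron in layer $\ell$ is $1-t_n^2$ or $1+t_n+z_n(1-t_n^2)$. By Lemma~\ref{lem:indep}, the slopes of this layer are independent over $K_{\ell-1}$, which contains the slopes of the earlier layers. By induction, the products of one slope from each layer are independent over $\R$. The $G_{nm}$ are combinations of disjoint sets of these products, and each combination is nonzero by (c).
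\end{proof}

\begin{remark}\rm
The use of a pole that belongs to a single neuron comes from work on identifiability, by Fefferman~\cite{Fef94} and by Vla\v ci\'c and B\"olcskei~\cite{VB21}. See also the private-poles lemma of~\cite{GT26}. Conditions (a) and (b) are quantitative forms of regularity conditions in~\cite{VB21}. For one hidden layer, Eq.~\ref{eq:ridge} is the familiar tying of weights~\cite{Vin11}.
\end{remark}

{\bf Two facts about polynomials.} This section and the next contain no networks, and their notation is local. Throughout, $\nu,D,H\ge2$ are integers. The first fact is a variant of \L ojasiewicz's gradient inequality: where an integer polynomial map is very small, Newton's equation has a short approximate solution.

\begin{lemma}\label{lem:newton}
There is an integer $E=D^{O(\nu)}$ with the following property. Let $P:\R^\nu\to\R^{\nu+1}$ have degree at most $D$ and integer coefficients of modulus at most $H$. If $u\in[-H,H]^\nu$ and $|P(u)|\le H^{-E^2}$, then some $w\in\R^\nu$ satisfies
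$$|w|\le|P(u)|^{1/E},\qquad |P(u)-P'(u)w|\le|P(u)|^{1+1/E}.$$
\end{lemma}
\begin{proof}[\bf Proof]
If $P(u)=0$, take $w=0$. Otherwise put
$$\eta(u)=\min_w\Big(|w|^2+\frac{|P(u)-P'(u)w|^2}{|P(u)|^2}\Big).$$
Let $\Sigma$ be the set of $(s,y)\in\R^2$ for which some $u\in[-H,H]^\nu$ has $0<|P(u)|^2\le s$ and $\eta(u)\ge y$.

For fixed $y>0$ we have $(s,y)\notin\Sigma$ for all small $s$. If not, a zero of $P$ lies in the closure of the semialgebraic set $\{P\ne0,\ \eta\ge y\}$. The curve selection lemma~\cite[Proposition 8.1.13]{BCR98} gives an analytic arc $u(\lambda)$ that starts at this zero and lies in the set for $\lambda>0$. Write $P(u(\lambda))=\lambda^jP_0+O(\lambda^{j+1})$ with $P_0\ne0$ and $j\ge1$. The choice $w=\lambda u'(\lambda)/j$ shows that $\eta(u(\lambda))\to0$, a contradiction.

The minimizer $w$ is the unique solution of $(P'^{\top}P'+|P|^2I)w=P'^{\top}P$. So $\Sigma$ is defined by an existential formula with $2\nu$ bound variables, of degree $O(D)$ and bit size $\beta=O(\log H+\nu\log D)$. By quantifier elimination~\cite[Theorem 14.16]{BPR06}, such a formula with two free variables is equivalent to a Boolean combination of sign conditions on integer polynomials of degree $D^{O(\nu)}$ and bit size $\beta D^{O(\nu)}$. Choose $E=D^{O(\nu)}$ so that each of these polynomials has degree less than $E$, and the moduli of its coefficients sum to less than $H^E$.

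Let $\Omega=\{0<y\le H^{-E},\ 0<s\le y^E\}$. In any of the polynomials, take the monomial $s^iy^j$ with least $i$, and then least $j$. On $\Omega$ every other monomial is at most $y$ times this one, so the polynomial has constant sign. Thus $\Omega$ lies inside $\Sigma$ or is disjoint from it. It is disjoint, because it contains $(s,H^{-E})$ for all small $s>0$. Finally $(|P(u)|^2,|P(u)|^{2/E})\in\Omega$, so $\eta(u)<|P(u)|^{2/E}$.
\end{proof}

The second fact is a quantitative form of the Wronskian criterion.

\begin{lemma}\label{lem:wronski}
Let $V$ be an $m$-dimensional space of real polynomials of degree at most $B$, where $1\le m\le B$ and $B\ge2$. There is $s_0\in(0,1]$ such that every $h\in V$ satisfies
$$\sup_{[0,1]}|h|\le\exp\big(O(m^3B^2\log B)\big)\max_{0\le j<m}|h^{(j)}(s_0)|.$$
\end{lemma}
\begin{proof}[\bf Proof]
Fix a basis of $V$. For an $m$-element set $I\subset\{0,\dots,B\}$, let $\Delta_I$ be the corresponding minor of the coefficient matrix, and let $\sigma(I)$ be the sum of the elements of $I$. Put $\lambda=4m^2\log B$. The convex function
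$$\theta\mapsto\max_I\big(\log|\Delta_I|+\theta\,\sigma(I)\big)$$
has at most $mB+1$ linear pieces. So a single $I$ attains the maximum on some interval $[\theta_0-\lambda,\theta_0+\lambda]\subset[-2\lambda(mB+1),0]$. With $s_0=e^{\theta_0}$, comparison at the endpoints gives
$$|\Delta_{I'}|\,s_0^{\sigma(I')}\le e^{-\lambda}|\Delta_I|\,s_0^{\sigma(I)}\qquad\text{whenever }\sigma(I')\ne\sigma(I).$$
Exchanging one element of $I$ changes its sum. By Cramer's rule, the space of the polynomials $h(s_0s)$ therefore has a basis
$$e_k(s)=s^k+\sum_{l\notin I}c_{kl}s^l\quad(k\in I),\qquad |c_{kl}|\le e^{-\lambda}.$$
The derivatives of order less than $m$ of the monomials $s^k$, $k\in I$, at $s=1$ form an integer matrix with a nonzero Vandermonde determinant. Its inverse has $\ell^\infty$ operator norm at most $B^{m^2}$. Passing from $s^k$ to $e_k$ changes the matrix by at most $B^{m+1}e^{-\lambda}\le\frac12B^{-m^2}$ in this norm. Hence $h(s_0s)=\sum\alpha_ke_k(s)$ implies
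$$|\alpha|_\infty\le2B^{m^2}\max_{j<m}|h^{(j)}(s_0)|.$$
It remains to note that $\sup_{[0,1]}|h|\le2m\,s_0^{-B}|\alpha|_\infty$.
\end{proof}

{\bf Trajectories.} We come to the main tool. Let $\xi$ be a polynomial vector field on $\R^\nu$ with flow $\Phi_\tau$, let $F$ be a polynomial, and put $f_u(\tau)=F(\Phi_\tau(u))$.

\begin{proposition}[An almost vanishing trajectory is close to a vanishing one]\label{prop:traj}
There is $M_0=(\nu D)^{O(\nu)}$ with the following property. Let $\xi$ and $F$ have degree at most $D$ and integer coefficients of modulus at most $H$. Let $u_0\in[-H,H]^\nu$ and $A\ge(M_0\log H)^4$. If $f_{u_0}$ is defined on $[0,1]$ and $|f_{u_0}|\le e^{-A}$ there, then there is a real $u^*$ with $|u^*-u_0|\le e^{-A/M_0}$ such that $f_{u^*}$ vanishes identically.
\end{proposition}
\begin{proof}[\bf Proof]
Let $P=(F,\xi F,\dots,\xi^\nu F)$, so that $P(\Phi_\tau(u))$ lists the derivatives of $f_u$ at $\tau$ up to order $\nu$. Its degree is at most $(\nu+1)D$, and its coefficients are bounded by an integer $L=H^{(\nu D)^{O(1)}}$. Put $U=[-H-1,H+1]^\nu$. By Picard's theorem and Cauchy's estimates, for the forward and backward flows, we may take $L$ of the same form so that the following also holds. For $u\in U$ and complex $|\tau|\le1/L$ the flow is holomorphic, and
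$$|\Phi_\tau(u)|,\quad |f_u(\tau)|,\quad|\nabla_uf_u(\tau)|,\quad\|\Phi_\tau'(u)^{-1}\|\quad\text{are at most }L.$$
Let $E=(\nu D)^{O(\nu)}$ be given by Lemma~\ref{lem:newton} for $P$, with $L$ in place of $H$. Choose $M_0\ge16E$ so that $k_0=\lfloor A^{1/4}\rfloor$ exceeds a large absolute multiple of $\nu^6E\log L$. The numerical inequalities below follow from this choice. For an integer $k\ge k_0$, put
$$r_k=e^{-k^3},\qquad \|h\|_k=\sup_{[0,r_k]}|h|,$$
and write $\partial_vf_u=\langle v,\nabla_uf_u\rangle$.

\emph{Step 1: a descent direction.} Let $u\in U$, and suppose that $\varepsilon=\|f_u\|_k$ lies between $e^{-(k+1)^4}$ and $e^{-k^4}$. We claim that some $v$ satisfies
\begin{equation}\label{eq:descent}
|v|\le e^{-k^4/(3E)},\qquad\|f_u-\partial_vf_u\|_k\le\varepsilon/2 .
\end{equation}
For $h=\alpha f_u-\partial_vf_u$, let $\bar h(s)$ be the Taylor polynomial of degree $3k$ of $h(r_ks)$. If $|\alpha|,|v|\le1$, the $j$th Taylor coefficient is at most $2L(r_kL)^j$. Hence $h(r_ks)-\bar h(s)$ and its first $\nu$ derivatives are bounded on $[0,1]$ by
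$$e^{-2k^4}\le e^{-k^4/2}\varepsilon.$$
The polynomials $\bar h$ form a nonzero space of dimension at most $\nu+1$. Let $s_0$ be the point that Lemma~\ref{lem:wronski} assigns to this space. The constant in that lemma is at most $e^{k^3}$.

Put $\tau_0=r_ks_0$ and $u'=\Phi_{\tau_0}(u)$. By Markov's inequality, the $j$th derivative of $\bar f_u$ is at most $2(18k^2)^j\varepsilon$ on $[0,1]$. Undoing the scaling by $r_k$, we get
$$|P(u')|\le e^{2\nu k^3}\varepsilon\le e^{-k^4/2}\le L^{-E^2}.$$
Lemma~\ref{lem:newton} provides $w$ with
$$|w|\le e^{-k^4/(2E)},\qquad|P(u')-P'(u')w|\le e^{2\nu k^3-k^4/(2E)}\varepsilon .$$
The vector $v=\Phi_{\tau_0}'(u)^{-1}w$ satisfies the first bound in Eq.~\ref{eq:descent}. By the chain rule, the derivatives of $h=f_u-\partial_vf_u$ at $\tau_0$ up to order $\nu$ are the components of $P(u')-P'(u')w$. The choice of $s_0$ now gives
$$\|h\|_k\le e^{k^3}\cdot2e^{2\nu k^3-k^4/(2E)}\varepsilon+e^{-k^4/2}\varepsilon\le\varepsilon/2 .$$

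\emph{Step 2: from $k$ to $k+1$.} Put $\rho_k=e^{-k^4/(4E)}$. Suppose that $\|f_{u_k}\|_k\le e^{-k^4}$ and that the closed ball of radius $\rho_k$ about $u_k$ lies in $U$. We claim that the ball contains a point $u_{k+1}$ with $\|f_{u_{k+1}}\|_k\le e^{-(k+1)^4}$. If not, minimize
$$\log\|f_u\|_k+\tfrac14e^{k^4/(3E)}|u-u_k|$$
over the ball. On the boundary the second term exceeds $(k+1)^4$. So a minimizer $u$ is interior and has $\|f_u\|_k\le e^{-k^4}$, and Step 1 applies to it. As $\lambda\downarrow0$,
$$f_{u-\lambda v}=(1-\lambda)f_u+\lambda(f_u-\partial_vf_u)+o(\lambda)$$
uniformly on $[0,r_k]$. Moving to $u-\lambda v$ lowers the first term by at least $\lambda/2-o(\lambda)$ and raises the second by at most $\lambda/4$. This is a contradiction.

\emph{Step 3: the limit.} Start from $u_{k_0}=u_0$ and repeat Step 2, using $\|\cdot\|_{k+1}\le\|\cdot\|_k$. We have $\sum_{j\ge k}\rho_j\le2\rho_k$ and $2\rho_{k_0}\le e^{-A/M_0}\le1$. So the balls stay in $U$, and the $u_k$ converge to a point $u^*$ at the required distance. Moreover
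$$\|f_{u^*}\|_k\le e^{-k^4}+2L\rho_k\le3L\,r_k^{k/(4E)}$$
for all $k\ge k_0$. Thus the analytic function $f_{u^*}$ vanishes to infinite order at $0$.
\end{proof}

\begin{remark}\rm
The usual route to such a statement combines a multiplicity estimate with an effective inequality for polynomials; compare~\cite{Bin15}. Gabrielov~\cite{Gab97} bounds the order of vanishing of a nonzero $f_u$ by $(\nu D)^{O(\nu)}$. Applying the bound of~\cite{JPT13} to that many derivatives leads to the exponent $(\nu D)^{O(\nu^2)}$. The proof above uses only $\nu$ derivatives, taken at a well chosen time. That so few suffice at a generic point is familiar from nonlinear observability~\cite{HK77}. Step 2 is the penalization argument of Ekeland~\cite{Eke74}.
\end{remark}

{\bf Approximate symmetry.} We return to networks. An \emph{expression} is an integer polynomial in the weights, the $z_n$, the $t_n$, and a fixed list of at most $p$ auxiliary real parameters. We require that its degree be at most $10p$ and that the moduli of its coefficients sum to at most $p^{10p}$. An expression defines a function of $x$.

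By the chain rule, $\partial_iz_n$, $\partial_j\psi_i$ and $G_{nm}$ are sums over at most $2^N$ paths. They are expressions of degree at most $4N+1$ whose coefficients have moduli summing to at most $8^N$. The same polynomials are valid for networks with offsets. From now on
$$M=p^{Cp},$$
where $C$ is a sufficiently large absolute constant.

\begin{proposition}\label{prop:transfer}
Consider an $R$-bounded network, auxiliary parameters in $[-R,R]$, and at most $p^2$ expressions $F_j$. Let $0<\delta\le1$, and suppose that $\E|F_j|\le(\delta e^{-R})^M$ for all $j$. Then one can move each weight, bias, offset and auxiliary parameter by at most $\delta$, keeping the architecture, so that every $F_j$ vanishes on $\R^d$.
\end{proposition}
\begin{proof}[\bf Proof]
On $Q$, the $F_j$ and their gradients are bounded by some $B=(pR)^{O(p)}$. If $\eta=\sup_Q|F_j|$, then $|F_j|\ge\eta/2$ on a subcube of side $\eta/(2dB)$, so $\E|F_j|\ge(\eta/(4dB))^{d+1}$. For large $C$ it follows that $F=\sum F_j^2$ satisfies
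$$\sup_QF\le e^{-A},\qquad A=\frac Mp\Big(R+\log\frac1\delta\Big).$$

We evaluate the network along the curve $x_i=\sin(\tau^i)$. This is described by the system
\begin{gather*}
\dot\theta=1,\qquad\dot x_i=i\theta^{i-1}\tilde x_i,\qquad\dot{\tilde x}_i=-i\theta^{i-1}x_i\qquad(1\le i\le d),\\
\dot z_n=\sum_i(\partial_iz_n)\,\dot x_i,\qquad\dot t_n=(1-t_n^2)\,\dot z_n,
\end{gather*}
in which $\partial_iz_n$ stands for its expression. The weights and auxiliary parameters are further coordinates with derivative zero. The initial point $u_0$ has $\theta=0$, $x=0$, $\tilde x_i=1$, and the values of $z_n,t_n$ at $x=0$. Here $\nu,D=O(p)$ and $H=\lceil R\rceil p^{O(p)}$, so $M_0=p^{O(p)}$ and $(M_0\log H)^4\le p^{O(p)}R$. For large $C$, Proposition~\ref{prop:traj} gives a point $u^*$ within $\delta_1=\delta e^{-3R}/p$ of $u_0$ along whose trajectory $F$ vanishes.

At $u_0$ we have $1-|t_n|\ge e^{-2R}$, so at $u^*$ we have $1-|t_n|\ge e^{-2R}/2$. Define a network with offsets from the coordinates of $u^*$ by
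$$c_n=\artanh t_n-z_n,\qquad b_n=z_n-\langle a_n,x\rangle-\sum_{m<n}w_{nm}h_m .$$
The offsets have moved by at most $3e^{2R}\delta_1\le\delta$, and the biases by at most $6pR^2\delta_1\le\delta$. By uniqueness of solutions, the trajectory of $u^*$ evaluates this network along a curve $x_i=\rho_i\sin(\theta^i+\varphi_i)$ with $\rho_i>0$. By analyticity, $F$ vanishes on this curve for all real $\theta$. Weyl's equidistribution theorem shows that $(\theta,\theta^2,\dots,\theta^d)$ is dense modulo $2\pi$, so the curve is dense in a box. Hence $F$ vanishes on that box, and then on $\R^d$.
\end{proof}

We can now prove the two main theorems.

\begin{theorem}[A nearly symmetric Jacobian forces nearly parallel weights]\label{thm:layered}
Let $\psi$ be a layered network of size $p$ that is $R$-bounded and $\gamma$-separated, and put $K=(10p^2e^R/\gamma)^M$. Then every input weight $a_m$ and every output weight $v_n$ satisfy
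$$|v_{ni}a_{mj}-v_{nj}a_{mi}|\le K\,\epsilon(\psi)\qquad\text{for all }i,j.$$
More generally, for every real $d\times d$ matrix $\Lambda$,
$$|\langle v_n,\Lambda a_m\rangle|\le K\ \E\,\Big|\sum_{i,j}\Lambda_{ij}\,\partial_j\psi_i\Big| .$$
\end{theorem}
\begin{proof}[\bf Proof]
The first inequality is a case of the second. The matrix $T_{nm}=\langle v_n,\Lambda a_m\rangle$ has rank at most $d$. We may assume that it is nonzero, and scale $\Lambda$ so that $T$ has operator norm one. The singular value decomposition gives $T=XY^\top$, where $X$ and $Y$ have $d$ columns and entries in $[-1,1]$. These entries are as numerous as the input and output connections, so we may use them as auxiliary parameters. By Eq.~\ref{eq:paths}, the function $\sum\Lambda_{ij}\partial_j\psi_i$ is given by the expression
$$F=\sum_{n,m}(XY^\top)_{nm}G_{nm}.$$
Suppose that $\E|F|\le1/K$, and apply Proposition~\ref{prop:transfer} with $\delta=\gamma/(10p^2)$. The new network is $\gamma/2$-separated. The matrix $XY^\top$ moves by at most $3dN\delta<1$ in operator norm, so it is still nonzero. Yet $F$ now vanishes identically, which contradicts Proposition~\ref{prop:paths}. Hence $K\,\E|F|>1\ge|T_{nm}|$.
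\end{proof}

If $\epsilon(\psi)=0$ and some $v_n\ne0$, all the $a_m$ and $v_n$ are parallel, as asserted in~\cite{Sar19}. Without separation several features can occur, but they can only be added together.

\begin{theorem}[A nearly conservative network is nearly a sum of one-feature fields]\label{thm:general}
For every $R$-bounded network $\psi$ of size $p$ with $N$ neurons, there is a field $\psi^*$ of the form in Eq.~\ref{eq:ridge} such that
$$\sup_Q|\psi-\psi^*|\le e^RR^{O(p)}\,\epsilon(\psi)^{1/M}.$$
The field $\psi^*$ is obtained from $\psi$ by moving the weights, biases and offsets by at most the same amount.
\end{theorem}
\begin{proof}[\bf Proof]
If $\epsilon(\psi)=0$, the Jacobian is symmetric everywhere by analyticity, and Proposition~\ref{prop:ridge} applies. Otherwise put $\delta=e^R\epsilon(\psi)^{1/M}$.

Suppose first that $\delta\le R^{-C'p}$, with $C'$ a large absolute constant. Proposition~\ref{prop:transfer}, applied to the expressions $\partial_j\psi_i-\partial_i\psi_j$, gives a network $\psi^*$ with offsets and a symmetric Jacobian. By Proposition~\ref{prop:ridge} it has the required form. Let $\eta_n=\sup_Q|z_n^*-z_n|$. As long as $\eta_m\le1$ for $m<n$, we have $|h_m^*|\le3R$ and $|h_m^*-h_m|\le2R(\eta_m+\delta)$ on $Q$, and so
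$$\eta_n\le4pR^2\delta+2R^2\sum_{m<n}\eta_m .$$
By induction $\eta_n\le4pR^2(1+2R^2)^{n-1}\delta\le1$. Therefore $|\psi^*-\psi|\le R^{O(p)}\delta$ on $Q$.

If $\delta>R^{-C'p}$, set the output weights to zero. They move by at most $R$, and $|\psi|\le2p^2R^2$ on $Q$. Both numbers are at most $R^{O(p)}\delta$.
\end{proof}

\begin{remark}[Sharpness of Theorem~\ref{thm:layered}]\label{rem:sharp}\rm
We adapt the standard example of repeated squaring. Let $\sigma$ be any of the three nonlinear activations, and put $q(u)=\sigma(2\beta u)-2\sigma(\beta u)+\sigma(0)$. For a small fixed $\beta>0$ we have $|q(u)|\le u^2/2$ and $|q'(u)|\le|u|$ on $[-1,1]$. Take $d=2$, $u_0=x_1$ and $u_\ell=q(u_{\ell-1})$. Then $\psi=(0,u_k-\sigma(0))$ is a $2$-bounded, $\beta$-separated network with $k$ hidden layers of width two, so $p=O(k)$. Its input and output weights are orthogonal, and $|v_{n2}a_{m1}|\ge\beta$. But $\epsilon(\psi)\le\sup_Q|u_{k-1}|\le2^{1-2^{k-1}}$. So at fixed $R$ and $\gamma$ the theorem requires $\log\log K\ge cp$ for some $c>0$, while we proved it with $\log\log K=O(p\log p)$.
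\end{remark}

{\bf The implicit parametrization.} The field in Remark~\ref{rem:sharp} is almost constant, so it says nothing about the distance in Theorem~\ref{thm:general}. For that we need networks whose features interact and whose asymmetry is still doubly exponentially small. The natural targets are the gradients $\nabla\phi$, which contain products of neurons. Difference quotients approximate them at fixed size, but with unbounded weights. We use Newton's iteration instead. Doubly exponential rates from iterated compositions are known in other settings~\cite{BNT20,TT26,HZ26}. The difficulty here is that the iteration must be run without multiplication or division.

Call $F:\R^r\to\R$ \emph{fast} if there are constants $B,\rho>0$ and networks $F_k$, $k\ge1$, of tanh and identity neurons with the following properties.
\begin{itemize}
\item $F_k$ has size at most $Bk$ and weights and biases of modulus at most $B$. Its preactivations satisfy $|z_n|\le B(1+|x|)$ for real $x$.
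\item $F$ and $F_k$ extend holomorphically to the tube $|\operatorname{Im}x|_\infty<\rho$. There $F$ is Lipschitz and $|F_k-F|\le2^{-2^k}$.
\end{itemize}
Affine functions and tanh are fast. So are compositions $F(G_1,\dots,G_r)$ of fast functions. Indeed, the $G_i$ are Lipschitz and real on real inputs, so they map a thin tube into half the tube of $F$. One then composes the networks of index $k+k_0$ for a large fixed $k_0$. Let $s(x)=1/(1+e^{-x})$, and let $\mathcal A$ be the linear span of the functions $s(F)$ with $F:\R^d\to\R$ fast. It contains the constants, and all its elements are fast.

\begin{proposition}[Products of neurons are fast]\label{prop:fast}
The space $\mathcal A$ is closed under multiplication.
\end{proposition}
\begin{proof}[\bf Proof]
We first show that, for small $J>0$ and $\lambda=\tanh J$, the function
$$g(x)=\artanh(\lambda\tanh x)=\frac12\log\frac{\cosh(x+J)}{\cosh(x-J)}$$
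is fast. Put $t=\tanh x$ and $S_\pm=\sech^2(x\pm J)=(1-\lambda^2)(1-t^2)/(1\pm\lambda t)^2$. Expanding gives
$$S_++S_-+\sinh^2(2J)\,S_+S_-=\frac{2(1+\lambda^2)(1-t^2)}{1-\lambda^2t^2},$$
and therefore
\begin{equation}\label{eq:multiplier}
\frac1{1-\lambda^2t^2}=\alpha_0+\alpha_1(S_++S_-)+\alpha_2S_+S_-,
\end{equation}
where $\alpha_0=1/(1-\lambda^2)$, $\alpha_1=-\lambda^2/(2-2\lambda^4)$ and $\alpha_2=\alpha_1\sinh^2(2J)$. The maps $\Delta_\pm(r)=\tanh(x\pm J+r)-\tanh(x\pm J)$ multiply $r$ by $S_\pm$ to first order. With the residual $r=\lambda\tanh x-\tanh y$, define
$$T_x(y)=y+\alpha_0r+\alpha_1\big(\Delta_+(r)+\Delta_-(r)\big)+\alpha_2\Delta_+(\Delta_-(r)).$$
This is a network of constant size. At $y=g(x)$ we have $r=0$ and $dr/dy=-(1-\lambda^2t^2)$. So $T_x(g)=g$, and $T_x'(g)=0$ by Eq.~\ref{eq:multiplier}.

Let $|\operatorname{Im}x|<1/4$, $|y|<1/10$ and $\lambda\le1/40$. Every argument of tanh in $T_x$ then has imaginary part below $\pi/4$ in modulus, so $T_x(y)$ is holomorphic and bounded by an absolute constant. Also $|g|\le2\lambda$. The Schwarz lemma gives $|T_x(y)-g|\le C_1|y-g|^2$ for $|y-g|<1/20$, with an absolute $C_1\ge20$. If $\lambda\le1/(4C_1)$, the $k$th iterate of $T_x$ from $y=0$ is within $2^{-2^k}/C_1$ of $g$. Thus $g$ is fast.

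A telescoping sum of translates shows that $\log\cosh(x+\alpha)-\log\cosh(x+\beta)$ is fast for all real $\alpha,\beta$. After affine changes of variable,
\begin{equation}\label{eq:mobius}
\log\frac{\alpha+\beta e^x}{\alpha'+\beta'e^x}\quad\text{is fast for all }\alpha,\beta,\alpha',\beta'>0 .
\end{equation}
Now let $X=e^a$, $Y=e^b$ and
$$\Pi(X,Y)=\sum_{i,j\in\{0,1\}}\frac{X^iY^j}{1+2^{i+j}}=\Pi_0(Y)+\Pi_1(Y)X .$$
We have $\Pi(X,Y)/\Pi(2X,Y)=(1+e^\ell)/(1+2e^\ell)$ with $\ell=a+\log(\Pi_1/\Pi_0)$. Two uses of Eq.~\ref{eq:mobius} show that the logarithm of this ratio is a fast function of $(a,b)$. The same argument applies to $\Pi(2X,Y)/\Pi(2X,2Y)$. Hence $y=\log(\Pi(X,Y)/\Pi(2X,2Y))$ is fast. Since $\Pi(X,Y)+\Pi(2X,2Y)=(1+X)(1+Y)$,
$$s(y)=\frac{\Pi(X,Y)}{(1+X)(1+Y)}=\frac12-\frac{s(a)+s(b)}6+\frac{s(a)s(b)}{30}.$$
Substituting fast functions for $a$ and $b$ completes the proof.
\end{proof}

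\begin{theorem}[The cost of making $\nabla\phi$ explicit]\label{thm:phi}
Let $\phi$ be a scalar network that is not affine and has no SiLU neurons, and let $B$ be sufficiently large in terms of $\phi$. Let $\mathcal E_p$ be the infimum of $\sup_Q|\psi-\nabla\phi|$ over networks $\psi$ of size at most $p$ with weights and biases in $[-B,B]$. There are $c_1,c_2>0$, depending on $\phi$ and $B$, such that for all large $p$
$$\exp\big(-2^{c_2\,p\log p}\big)\le\mathcal E_p\le\exp\big(-2^{c_1p}\big).$$
The upper bound can be met uniformly on $\R^d$, together with first derivatives.
\end{theorem}
\begin{proof}[\bf Proof]
The preactivations $z_n$ of $\phi$ are fast, so $t_n=2s(2z_n)-1$ lies in $\mathcal A$. Each $\partial_i\phi$ is a polynomial in the $t_n$, so it is fast by Proposition~\ref{prop:fast}. This gives the upper bound. Cauchy's estimate on the tube handles the derivatives.

For the lower bound, fix $0<\delta\le1$ so small that $\phi$ cannot become affine when its weights, biases and offsets move by at most $\delta$. This is possible because some second derivative of $\phi$ is nonzero at some point. Regard $\psi$ and $\phi$ as one network of size at most $2p$. By Eq.~\ref{eq:R} it is $R$-bounded with $\log R=O(p)$, where the constant depends on $B$. If $|\psi-\nabla\phi|\le(\delta e^{-R})^M$ on $Q$, then Proposition~\ref{prop:transfer}, applied to the expressions $\psi_i-\partial_i\phi$, gives $\psi^*=\nabla\phi^*$ with $\phi^*$ not affine. This contradicts Proposition~\ref{prop:ridge}.
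\end{proof}

\begin{proposition}[Sharpness of Theorem~\ref{thm:general}]\label{prop:sharp}
For large $k$ there is an $O(k^4)$-bounded network $\psi_k$ on $\R^2$, of size $O(k)$, such that $\epsilon(\psi_k)=O(k^42^{-2^k})$ and $\sup_Q|\psi_k-\psi^*|\ge2^{-O(k)}$ for every $\psi^*$ as in Eq.~\ref{eq:ridge}. Consequently, there is $c>0$ such that Theorem~\ref{thm:general} fails with $2^{cp}$ in place of $M$.
\end{proposition}
\begin{proof}[\bf Proof]
Let $f=\tanh x_1\sech^2x_1\sech^2x_2$. Then $|\nabla f(0)|=1$ and $|\nabla f(x)|=O(e^{-2|x|})$. The components of $\nabla f$ are polynomials in the $\tanh x_i$, hence fast. Let $\Psi_k$ consist of their $k$th approximating networks, and put $\psi_k(x)=\Psi_k(k^4x)$. The bounds on the size and on $R$ follow from the definition, and the bound on $\epsilon(\psi_k)$ from Cauchy's estimate.

Given $\psi^*$, put $m=J+2=O(k)$. Choose unit vectors $u_j\perp e_j$ for $j\le J$, and two further unit vectors $u_{J+1},u_{J+2}$. The $m$ lines $u_j^\perp$ leave an angular gap of at least $\pi/m$, and its unit bisector $e$ satisfies $|\langle u_j,e\rangle|\ge1/m$. Change signs so that these products are positive.

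The product of the $m$ difference operators with steps $u_j/m$ annihilates $\psi^*$. At the origin it is a signed sum of $2^m$ values taken in $Q$. One is taken at $0$, and the others at distance at least $m^{-2}$ from $0$. For $\psi_k$ this sum has norm at least
$$1-O(2^m)\big(e^{-2k^4/m^2}+2^{-2^k}\big)\ge\tfrac12 .$$
So $\sup_Q|\psi_k-\psi^*|\ge2^{-m-1}$. The inequality of Theorem~\ref{thm:general} then reads $2^{-O(k)}\le e^{O(k^4)}2^{-2^k/M}$, which forces $2^k/M=O(k^4)$.
\end{proof}

{\bf Denoising autoencoders.} We can now start from the original hypothesis $\psi\approx\nabla f$. It is the relevant one for a denoising autoencoder, whose optimal reconstruction under Gaussian noise is a gradient field~\cite{Vin11,AB14}. Suppose that $|\psi-\nabla f|\le\eta\le1$ on $Q$, where $f$ is any smooth function and $\psi$ is $R$-bounded. By Green's theorem, the average of $\partial_j\psi_i-\partial_i\psi_j$ over a square of side $\sqrt\eta$ in the directions $i,j$ is at most $4\sqrt\eta$ in modulus. The second derivatives of $\psi$ are at most $(pR)^{O(p)}$ on $Q$, so
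$$\epsilon(\psi)\le(pR)^{O(p)}\sqrt\eta .$$
Both main theorems thus apply to the approximation error itself. In particular, if $\nabla f$ is at distance at least $\Delta$ on $Q$ from all fields in Eq.~\ref{eq:ridge}, then Theorem~\ref{thm:general} gives
$$\eta\ge\big(\Delta\,e^{-R}(pR)^{-O(p)}\big)^{2M}.$$
Symmetry therefore does put a floor under the error of an explicit network. The floor is extremely low, and Theorem~\ref{thm:phi} shows that doubly exponentially small errors really occur. For residual networks, symmetry alone is thus a weak argument against the explicit parametrization. This is consistent with the experiments of Salimans and Ho~\cite{SH21}.

{\bf Discussion.} We close with what the results do and do not settle.
\begin{itemize}
\item[(i)] The one-feature theorem is stable, and the scale of its stability is known up to one logarithm. The best possible $\log M$, in Theorem~\ref{thm:layered} and in Theorem~\ref{thm:general}, lies between $cp$ and $Cp\log p$. We do not know whether the logarithm is needed.
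\item[(ii)] It was suggested in~\cite{Sar19} that a finite explicit network cannot approximate $\nabla\phi$. For the networks of Theorem~\ref{thm:phi}, equality is indeed impossible. With bounded weights, the size needed for error $\eta$ is $\log\log(1/\eta)$, up to constants depending on $\phi$ and $B$ and a factor $\log\log\log(1/\eta)$.
\item[(iii)] The networks constructed in Theorem~\ref{thm:phi} and Proposition~\ref{prop:sharp} use identity neurons and skip connections. For strictly layered networks we have shown only that Theorem~\ref{thm:layered} is sharp. The distance in Theorem~\ref{thm:general} may obey a better bound in that class.
\item[(iv)] Saremi also asked whether other constraints behave like symmetry. The matrix $\Lambda$ in Theorem~\ref{thm:layered} answers this for every homogeneous linear constraint on the Jacobian with constant coefficients. For example, $\Lambda=I$ shows that in a nearly divergence-free separated network, every output weight is nearly orthogonal to every input weight.
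\end{itemize}

\begin{thebibliography}{CSCL23}

\bibitem[AB14]{AB14} G.~Alain and Y.~Bengio. What regularized auto-encoders learn from the data-generating distribution. {\em J. Mach. Learn. Res.}, 15:3563--3593, 2014.

\bibitem[Ax71]{Ax71} J.~Ax. On Schanuel's conjectures. {\em Ann. of Math.}, 93:252--268, 1971.

\bibitem[BCR98]{BCR98} J.~Bochnak, M.~Coste, and M.-F.~Roy. {\em Real Algebraic Geometry}. Springer, 1998.

\bibitem[Bin15]{Bin15} G.~Binyamini. Zero counting and invariant sets of differential equations. arXiv:1510.00120, 2015.

\bibitem[BNT20]{BNT20} N.~Boull\'e, Y.~Nakatsukasa, and A.~Townsend. Rational neural networks. In {\em Advances in Neural Information Processing Systems}, 2020.

\bibitem[BPR06]{BPR06} S.~Basu, R.~Pollack, and M.-F.~Roy. {\em Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

\bibitem[CPM25]{CPM25} S.~Chaudhari, S.~Pranav, and J.~M.~F.~Moura. Gradient networks. {\em IEEE Trans. Signal Process.}, 73:324--339, 2025.

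\bibitem[CSCL23]{CSCL23} C.-H.~Chao, W.-F.~Sun, B.-W.~Cheng, and C.-Y.~Lee. On investigating the conservative property of score-based generative models. In {\em International Conference on Machine Learning}, 2023.

\bibitem[Eke74]{Eke74} I.~Ekeland. On the variational principle. {\em J. Math. Anal. Appl.}, 47:324--353, 1974.

\bibitem[Fef94]{Fef94} C.~Fefferman. Reconstructing a neural net from its output. {\em Rev. Mat. Iberoam.}, 10:507--555, 1994.

\bibitem[Gab97]{Gab97} A.~Gabrielov. Multiplicity of a zero of an analytic function on a trajectory of a vector field. arXiv:math/9702229, 1997.

\bibitem[GT26]{GT26} P.~Grohs and M.~Tr\"odler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.

\bibitem[HK77]{HK77} R.~Hermann and A.~J.~Krener. Nonlinear controllability and observability. {\em IEEE Trans. Automat. Control}, 22:728--740, 1977.

\bibitem[HZ26]{HZ26} W.~Huang and H.~Zhang. Neural approximation by function composition: rigidity and doubly exponential convergence. arXiv:2609.25874, 2026.

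\bibitem[JPT13]{JPT13} G.~Jeronimo, D.~Perrucci, and E.~Tsigaridas. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. {\em SIAM J. Optim.}, 23:241--255, 2013.

\bibitem[Sar19]{Sar19} S.~Saremi. On approximating $\nabla f$ with neural networks. arXiv:1910.12744, 2019.

\bibitem[SH21]{SH21} T.~Salimans and J.~Ho. Should EBMs model the energy or the score? In {\em Energy Based Models Workshop, ICLR}, 2021.

\bibitem[TT26]{TT26} M.~Tang and A.~Townsend. Rational neural networks have expressivity advantages. arXiv:2602.12390, 2026.

\bibitem[VB21]{VB21} V.~Vla\v ci\'c and H.~B\"olcskei. Affine symmetries and neural network identifiability. {\em Adv. Math.}, 376:107485, 2021.

\bibitem[Vin11]{Vin11} P.~Vincent. A connection between score matching and denoising autoencoders. {\em Neural Computation}, 23:1661--1674, 2011.

\end{thebibliography}

\end{document}
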